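\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[hidelinks]{hyperref}
\usepackage{enumitem}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Wp}{\mathcal{W}_+}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\nn}{\mathbf{n}}
\DeclareMathOperator{\Cut}{Cut}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\title{Semi-discrete optimal transport across the cut locus:\\
Laguerre tessellations of manifolds and sharp regularity of the Kantorovich function}
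\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Kantorovich function of semi-discrete optimal transport for the squared distance on a complete Riemannian manifold, allowing the Laguerre cells to meet cut loci and conjugate points. For a $C^{0,\alpha}$ density, $0<\alpha\le1$, we prove that it is locally $C^{2,\alpha}$ on an explicit open set of weights of full measure, and we compute its Hessian. Under Loeper's maximum principle, which holds on flat tori and round spheres, this set contains every weight vector whose cells have positive mass. The damped Newton method then converges globally, with order $1+\alpha$. On closed surfaces the weak Ma--Trudinger--Wang condition is necessary for $C^{2,1}$ regularity at all such weights.
\end{abstract}

\section{Introduction}
Laguerre tessellations with cells of prescribed masses are often needed on spaces without boundary. Tori and cylinders arise in microstructure modelling \cite{BPR}, cosmology \cite{LMH} and meteorology \cite{Egan}, and spheres arise in statistics \cite{Ng}. The tessellation is found by maximising a concave function $\KK$, the Kantorovich function, and the speed of Newton's method depends on the regularity of its Hessian.

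Kitagawa, M\'erigot and Thibert \cite[Theorem 1.3]{KMT} proved that $\KK$ is $C^{2,\alpha}$ wherever all the cells have positive mass, for a $C^{0,\alpha}$ density on a $c$-convex domain and a $C^{1,1}$ cost satisfying Loeper's condition; see also \cite{dGKL,MT}. The squared distance on a closed manifold is never differentiable everywhere, so this theorem does not cover even the uniform measure on a torus or a sphere.

Bourne, Pearce and Roper \cite[Theorem 2.5]{BPR} treated flat tori and cylinders by unfolding the tessellation. They obtained $C^2$ regularity provided that every non-empty piece into which the fundamental domain cuts the cells has positive mass. For some seeds this fails at all weights (Example \ref{ex:slab}). For the uniform density on the cubic torus, Feng \cite[Lemma 2.1]{Feng} recently obtained $C^2$ regularity whenever the cells have positive volume. Both arguments use the fact that the cells are polyhedral, and neither gives a modulus of continuity for the Hessian.

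Here we prove the sharp $C^{2,\alpha}$ estimate, and we do so on curved manifolds. Unfolding is then unavailable, and at a conjugate point the second derivatives of the cost blow up. We work directly with the Hessian of the cost as a measure, and show that it cannot concentrate along the interfaces between cells.

\paragraph{Outline of the paper}
Section \ref{sec:theory} contains the regularity theory. We single out two kinds of degenerate point, show that they are absent for almost all weights, and show that under Loeper's maximum principle they force a cell to collapse. We then estimate the third derivatives of $\KK$ away from degenerate points. Section \ref{sec:newton} applies this to the damped Newton method, and Section \ref{sec:sharp} tests the sharpness of the results.

\paragraph{Summary of main contributions}
\begin{itemize}[leftmargin=*]
\item Theorem \ref{thm:main}: On every complete manifold, for all seeds and every compactly supported $C^{0,\alpha}$ density, $\KK$ is locally $C^{2,\alpha}$ outside a closed null set of weights. Under Loeper's maximum principle it is locally $C^{2,\alpha}$ wherever the cells have positive mass. The theorem contains \cite[Theorem 2.5]{BPR} (Remark \ref{rem:BPR}).
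\item Theorem \ref{thm:newton}: Under the same principle, the damped Newton method converges globally, and quadratically for Lipschitz densities. This includes the convergence observed numerically and anticipated in \cite[Section 3]{BPR}.
\item Sharpness: $C^3$ regularity fails on the flat torus. After an arbitrarily small change of the flat metric, positive masses no longer imply twice differentiability. On closed surfaces, $C^{2,1}$ regularity for all positive masses implies the weak Ma--Trudinger--Wang condition, and by the preprint \cite{OpenAI} the two are equivalent (Theorem \ref{thm:surface}).
\end{itemize}
Our constants come from compactness and are not explicit. Unlike \cite{KMT}, we do not prove H\"older estimates for densities that jump at the boundary of a domain.

\section{Semi-discrete optimal transport on manifolds}
\label{sec:theory}

\subsection{Notation}

\paragraph{Domain}
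Let $(M,g)$ be a smooth, connected, complete Riemannian manifold without boundary, of dimension $d\ge2$. The set of \emph{minimising velocities} at $x$ is
\[
D_x=\{v\in T_xM:\dist(x,\exp_xv)=|v|\}.
\]
Its interior, the injectivity domain, is mapped diffeomorphically by $\exp_x$ onto the complement of the cut locus $\Cut(x)$, which is closed and has zero volume. We write $v^\flat=g(v,\cdot)$.

\paragraph{Source and target measures}
Let $\mu=\rho\,\mathrm{vol}$, where $\rho\ge0$ is a bounded Borel function that vanishes outside a compact set $X$. The target measure is $\sum_{i=1}^nm_i\delta_{y_i}$, with $n\ge2$ distinct \emph{seeds} $y_i\in M$ and masses $m_i>0$ whose sum is $\mu(M)$.

\paragraph{Transport cost}
Put $c=\dist^2$, $c_i=c(\cdot,y_i)$ and
\[
V_i(x)=\{v\in D_x:\exp_xv=y_i\}.
\]
The sets $V_1(x),\dots,V_n(x)$ are non-empty and disjoint, and each lies on a sphere. The map $V_i$ is locally bounded and has closed graph. The function $c_i$ is smooth off $\Cut(y_i)$ and locally semiconcave on $M$, with superdifferential $\mathrm{conv}\{-2v^\flat:v\in V_i(x)\}$; see \cite[Chapter 10]{Villani}. If $y\ne y'$, then $c(\cdot,y)-c(\cdot,y')$ is locally Lipschitz with non-zero gradient a.e. Therefore
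\begin{equation}\label{eq:null}
\mathrm{vol}\{c(\cdot,y)-c(\cdot,y')=s\}=0\qquad\forall\,s\in\RR .
\end{equation}

Near cut points we use the familiar device of splitting a geodesic at its midpoint (cf.\ \cite[Claim 2.4]{CMS}). The function
\[
G(a,p,b)=c(a,p)+c(p,b)
\]
is smooth on the open set $O=\{(a,p,b):p\notin\Cut(a)\cup\Cut(b)\}$. If $v$ lies in $D_x$, or sufficiently close to it, then $(x,\exp_x(v/2),\exp_xv)\in O$, and at this point
\begin{equation}\label{eq:G}
G=\tfrac12|v|^2,\qquad G_a=-v^\flat,\qquad G_p=0 .
\end{equation}
If $v\in D_x$, then the midpoint minimises $G(x,\cdot,\exp_xv)$. The same statements hold with $a$ and $b$ interchanged.

\paragraph{Loeper's maximum principle}
For $v\in D_x$ define $u_v=|v|^2-c(\cdot,\exp_xv)$. We say that $M$ satisfies (L) if, for all $x\in M$, the set $D_x$ is convex and
\[
u_{(1-t)v+tz}\le\max\{u_v,u_z\}\ \text{ on }M\qquad\forall\,v,z\in D_x,\ t\in[0,1]. \tag{L}
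\]
For example, let $M=\RR^d/\Lambda$ with $\Lambda$ a discrete subgroup, as in \cite{BPR}. Then $D_x$ is the Voronoi cell of $\Lambda$ and
\[
u_v(x')=\max_{\ell\in\Lambda}\big(2v\cdot(x'-x-\ell)-|x'-x-\ell|^2\big)
\]
is convex in $v$, so (L) holds.

The infinitesimal form of (L) is the \emph{weak MTW condition} \cite{MTW,Loeper}: for $v\in\mathrm{int}\,D_x$ and $\xi\perp\zeta$,
\begin{equation}\label{eq:MTW}
\frac{\dd^2}{\dd t^2}\Big|_{t=0}\mathrm{Hess}\,u_{v+t\xi}(x)[\zeta,\zeta]\ge0 .
\end{equation}
On a closed manifold, \eqref{eq:MTW} and convexity of the injectivity domains imply (L) \cite[Lemma 3.1]{FRV}. This covers the round sphere \cite{LoeperSphere}. The convexity follows from \eqref{eq:MTW} on nonfocal closed manifolds \cite{FGR} and, by the recent preprint \cite{OpenAI}, on all closed manifolds. We use \cite{OpenAI} only for the last sentence of Theorem \ref{thm:surface}.

\paragraph{Laguerre tessellations}
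The cells associated with a weight vector $w\in\RR^n$ are
\[
L_i(w)=\{x\in M:c_i(x)-w_i\le c_j(x)-w_j\ \ \forall\,j\}.
\]
By \eqref{eq:null}, the interfaces $L_{ij}(w)=L_i(w)\cap L_j(w)$, $i\neq j$, have zero volume. Set
\[
I(x,w)=\{i:x\in L_i(w)\},\qquad \Wp=\{w:\mu(L_i(w))>0\ \ \forall\,i\}.
\]

\subsection{The optimal transport problem}
The dual transport problem consists in maximising the concave function
\[
\KK(w)=\int_M\min_i\,(c_i-w_i)\,\dd\mu+\sum_im_iw_i .
\]
By \eqref{eq:null} and dominated convergence, $\KK\in C^1(\RR^n)$ and
\begin{equation}\label{eq:grad}
\frac{\partial\KK}{\partial w_i}(w)=m_i-\mu(L_i(w))
\end{equation}
(cf.\ \cite[Theorem 2.1]{KMT}). Thus the maximisers are the weights whose cells have the target masses.

\subsection{Regularity of the Kantorovich function}

\begin{definition}\label{def:deg}
A point $x$ is \emph{degenerate} for $w$ if one of the following holds:
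\begin{enumerate}[label=(D\arabic*)]
\item the set $\bigcup_{i\in I(x,w)}V_i(x)$ contains three distinct collinear points;
\item there are $i\ne j$ in $I(x,w)$, $v\in V_i(x)$ and $z\in V_j(x)$ such that $\dd(\exp_x)_v(z-v)=0$.
\end{enumerate}
Let $\Reg$ be the set of $w\in\RR^n$ for which no point of $X$ is degenerate.
\end{definition}

A line meets a sphere at most twice, so the three points in (D1) belong to at least two seeds. Cut points and conjugate points are not in general degenerate.

\begin{lemma}\label{lem:sard}
Almost every $w\in\RR^n$ has no degenerate point.
\end{lemma}

\begin{proof}
Let $x$ be degenerate for $w$. We show that certain differences of weights are critical values of one of finitely many smooth maps that do not depend on $w$. Sard's theorem then proves the lemma. Each map is defined wherever the arguments of $G$ lie in $O$, and is evaluated at $a=x$ and at the midpoints of the geodesics in question.

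Suppose that (D1) holds with velocities to three different seeds $y_i,y_j,y_k$. By \eqref{eq:G}, the two components of
\[
(a,p_1,p_2,p_3)\mapsto\big(G(a,p_1,y_i)-G(a,p_2,y_j),\ G(a,p_1,y_i)-G(a,p_3,y_k)\big)
\]
have parallel differentials. Hence $\frac12(w_i-w_j,w_i-w_k)$ is a critical value.

Suppose that (D1) holds with $v,v'\in V_i(x)$ and $z\in V_j(x)$. The conditions
\[
G(a,p_1,y_i)=G(a,p_2,y_i),\qquad G_a(a,p_1,y_i)\ne G_a(a,p_2,y_i)
\]
define a smooth hypersurface in the variables $(a,p_1,p_2,p_3)$. Since $z-v$ is parallel to $v'-v$, the restriction of $G(a,p_1,y_i)-G(a,p_3,y_j)$ to it has the critical value $\frac12(w_i-w_j)$.

Suppose that (D2) holds. Let $q\in D_{y_i}$ be the initial velocity of $s\mapsto\exp_x((1-s)v)$. Consider the function $(q',p)\mapsto\frac12|q'|^2-G(\exp_{y_i}q',p,y_j)$ at $(q,\exp_x(z/2))$. Its $p$-derivative vanishes. By the Gauss lemma, its $q'$-derivative in a direction $\zeta$ is
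\[
\langle q,\zeta\rangle+\langle z,\dd(\exp_{y_i})_q\zeta\rangle=\langle z-v,\dd(\exp_{y_i})_q\zeta\rangle .
\]
This also vanishes, because $\dd(\exp_{y_i})_q$ is the adjoint of $\dd(\exp_x)_v$ (the Wronskian of two Jacobi fields is constant). Again $\frac12(w_i-w_j)$ is a critical value.
\end{proof}

For smooth costs, the idea that Loeper's condition and positive masses give transversality comes from \cite[Section 4]{KMT}. To carry it to conjugate points we need the next lemma. A related argument in \cite{OpenAI} excludes conjugate velocities from the interior of a segment with nonconjugate endpoints. Here the conjugate velocity will be an endpoint.

\begin{lemma}\label{lem:conj}
Let $v\in D_x$ and $0\ne\xi\in\ker\dd(\exp_x)_v$. Put $y(t)=\exp_x(v+t\xi)$, $y=y(0)$ and $\eta=y''(0)\in T_yM$, which is well defined since $y'(0)=0$. If $D_y$ is convex, then
\[
|\xi|^2+\langle q',\eta\rangle>0\qquad\forall\,q'\in\mathrm{int}\,D_y .
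\]
\end{lemma}

\begin{proof}
Let $p(t)=\exp_x((v+t\xi)/2)$, and let $q\in D_y$ be the initial velocity of $s\mapsto\exp_x((1-s)v)$. Work in coordinates near $x$, $p(0)$ and $y$, and write $J=p'(0)$, $p''=p''(0)$. Differentiate the identities \eqref{eq:G} along $(x,p(t),y(t))$ at $t=0$. Using $G_{ab}=0$ and $G_b=-q^\flat$, we find that $G_{pp}[J,\cdot]=0$ and
\begin{gather}
-\langle q,\eta\rangle=|\xi|^2,\label{eq:c1}\\
G_{app}[\cdot,J,J]+G_{ap}[\cdot,p'']=0,\qquad
G_{ppp}[\cdot,J,J]+G_{pp}[\cdot,p'']+G_{pb}[\cdot,\eta]=0.\label{eq:c2}
\end{gather}
Given $q'\in D_y$, set $q_s=q+s(q'-q)$, $a(s)=\exp_yq_s$ and $P(s)=\exp_y(q_s/2)$. Along $(a(s),P(s),y)$ we have $G_p=0$ and $G_b=-q_s^\flat$. Therefore, at $s=0$,
\begin{equation}\label{eq:c3}
G_{ap}[a',\cdot]+G_{pp}[P',\cdot]=0,\qquad G_{pb}[P',\cdot]=-(q'-q)^\flat .
\end{equation}
By convexity $q_s\in D_y$, so $P(s)$ minimises $G(a(s),\cdot,y)$. Thus $G_{pp}(a(s),P(s),y)[J,J]$ is non-negative for small $s\ge0$, and it vanishes at $s=0$. Differentiating it and using \eqref{eq:c2} and \eqref{eq:c3} gives
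\begin{align*}
0&\le G_{app}[a',J,J]+G_{ppp}[P',J,J]\\
&=-G_{ap}[a',p'']-G_{pp}[P',p'']-G_{pb}[P',\eta]=\langle q'-q,\eta\rangle .
\end{align*}
By \eqref{eq:c1}, the right-hand side equals $|\xi|^2+\langle q',\eta\rangle$, and $\eta\ne0$. A non-constant affine function that is non-negative on $D_y$ is positive in its interior.
\end{proof}

\begin{lemma}\label{lem:collapse}
Assume \textup{(L)}. If $x$ is degenerate for $w$, then some cell containing $x$ has zero volume.
\end{lemma}

\begin{proof}
For $i\in I(x,w)$ and $v\in V_i(x)$ we have $u_v=w_i-c_i+\min_k(c_k(x)-w_k)$. It is therefore enough to find such a $v$ with $u_v\le\max\{u_z,u_{z'}\}$ on $M$, where $z\in V_j(x)$, $z'\in V_k(x)$ and $j,k\in I(x,w)\setminus\{i\}$, possibly with $z=z'$. Indeed, this gives $L_i(w)\subseteq L_{ij}(w)\cup L_{ik}(w)$.

Suppose that (D1) holds, with $v\in V_i(x)$ strictly between $z$ and $z'$. If neither $z$ nor $z'$ lies in $V_i(x)$, then (L) is the required inequality. Otherwise, say $z'\in V_i(x)$ and $z\notin V_i(x)$. Let $r=(v+z')/2\in D_x$. Since $u_{z'}=u_v$, (L) gives $u_r\le u_v$. Since $|r|<|v|$, we have $\exp_xr\ne y_i$, and so $u_r<u_v$ a.e.\ by \eqref{eq:null}. But $v$ lies between $r$ and $z$, so $u_v\le\max\{u_r,u_z\}$. Hence $u_v\le u_z$ a.e., and everywhere by continuity.

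Suppose that (D2) holds, and let $\xi=z-v$. The Gauss lemma gives $\langle v,\xi\rangle=0$. Fix $x'=\exp_{y_i}q'$ with $q'\in\mathrm{int}\,D_{y_i}$. In the notation of Lemma \ref{lem:conj}, the function
\[
f(t)=|v+t\xi|^2-c(x',y(t))
\]
is smooth near $0$, with $f'(0)=0$ and $f''(0)=2|\xi|^2+2\langle q',\eta\rangle>0$. For small $t>0$, (L) gives $f(0)<f(t)\le\max\{f(0),f(1)\}$. Therefore $u_v(x')=f(0)<f(1)=u_z(x')$. Such points $x'$ are dense, so $u_v\le u_z$ on $M$.
\end{proof}

The next four lemmas are local and do not use (L). Fix $w^0$ and a point $x_0$ that is not degenerate for $w^0$, and let $I=I(x_0,w^0)$. In a small coordinate ball $B$ centred at $x_0$, and for $C_0$ large, the functions
\[
\varphi_i(x)=C_0|x|^2-c_i(x),\qquad i\in I,
\]
are convex and Lipschitz. Their subdifferentials are $\partial\varphi_i(x)=\mathrm{conv}\,P_i(x)$, where
\[
P_i(x)=\{2C_0x+2v^\flat:v\in V_i(x)\}.
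\]
In these four lemmas all norms, derivatives and measures are the Euclidean ones of the chart. For symmetric matrices define
\[
Q(A,A')=\tr A\,\tr A'-\tr(AA').
\]
Then $Q(e\otimes e,e'\otimes e')=|e\wedge e'|^2$. Consequently $Q\ge0$ on pairs of positive semi-definite matrices. Moreover, if $A\ge0$, $e\ne0$ and $Q(A,e\otimes e)=0$, then $A$ is a multiple of $e\otimes e$.

\begin{lemma}\label{lem:trans}
After shrinking $B$, there exists $\kappa>0$ with the following properties. For all $x\in B$, all distinct indices in $I$, and all $p_i,p_i'\in P_i(x)$, $p_j\in P_j(x)$, $p_k\in P_k(x)$, the vector $e=p_i-p_j$ satisfies
\begin{align}
|e|&\ge\kappa,\label{eq:t1}\\
|e\wedge(p_i-p_k)|&\ge\kappa,\label{eq:t2}\\
|e\wedge(p_i-p_i')|&\ge\kappa|p_i-p_i'|,\label{eq:t3}\\
1+Q(D^2\varphi_i(x),e\otimes e)&\ge\kappa\,\Delta\varphi_i(x)\quad\text{if }x\notin\Cut(y_i).\label{eq:t4}
\end{align}
Moreover, a point $x\in B$ is not degenerate for any $w$ such that $I(x,w)\subseteq I$.
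\end{lemma}

\begin{proof}
Define a smooth map $\Psi$ by $\Psi(x,2C_0x+2v^\flat)=\exp_xv$, so that $\Psi(x,\cdot)=y_i$ on $P_i(x)$. Suppose that one of the inequalities fails along a sequence with $x\to x_0$ and $\kappa\to0$. Pass to a subsequence along which the indices are fixed and the vectors converge, and denote the limits by bars. Then $\bar p_i,\bar p_i'\in P_i(x_0)$, and similarly for $j$ and $k$. Hence $\bar e\neq0$, which settles \eqref{eq:t1}. A failure of \eqref{eq:t2} gives (D1) at $x_0$. Since (D2) does not hold at $x_0$,
\begin{equation}\label{eq:notD2}
\Psi_p(x_0,\bar p_i)\,\bar e\ne0 .
\end{equation}

If \eqref{eq:t3} fails, we may assume that $(p_i-p_i')/|p_i-p_i'|$ converges to a non-zero multiple of $\bar e$. If $\bar p_i\ne\bar p_i'$, this gives (D1). If $\bar p_i=\bar p_i'$, we divide $\Psi(x,p_i)-\Psi(x,p_i')=0$ by $|p_i-p_i'|$, in coordinates near $y_i$, and contradict \eqref{eq:notD2}.

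If \eqref{eq:t4} fails, then $\Delta\varphi_i(x)\to\infty$. We may assume that $D^2\varphi_i(x)/\Delta\varphi_i(x)\to A\ge0$, where $\tr A=1$ and $Q(A,\bar e\otimes\bar e)=0$. Thus $A=\bar e\otimes\bar e/|\bar e|^2$. Differentiating $\Psi(x,\nabla\varphi_i(x))=y_i$ gives $\Psi_x+\Psi_pD^2\varphi_i=0$. Dividing by $\Delta\varphi_i(x)$ gives $\Psi_p(x_0,\bar p_i)A=0$ in the limit, which contradicts \eqref{eq:notD2}.

Finally, \eqref{eq:t2} and \eqref{eq:t3} exclude (D1) near $x_0$, and (D2) passes to limits.
\end{proof}

We recall three known facts. Together they give the structure of the Hessian of a distance function, which was studied in \cite{MM}.

\begin{theorem}[\cite{IT,AAC,AFP}]\label{thm:known}
Let $f$ be a convex function on a ball in $\RR^d$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The cut time from a point $y$ of a complete manifold is locally Lipschitz where it is finite. In particular, $\Cut(y)$ has $\sigma$-finite $\HH^{d-1}$-measure \cite{IT}.
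\item The set $\{x:\dim\partial f(x)\ge2\}$ is $\HH^{d-1}$-null \cite{AAC}.
\item We have $\nabla f\in BV_{\mathrm{loc}}$. On a Borel set of $\sigma$-finite $\HH^{d-1}$-measure, $D^2f$ coincides with its jump part, which is $(p^+-p^-)\otimes\nn\,\HH^{d-1}$ restricted to the jump set of $\nabla f$. Here $p^+\neq p^-$ are the one-sided approximate limits and $\nn$ is the unit normal \cite[Sections 3.7 and 3.9]{AFP}.
\end{enumerate}
\end{theorem}

Let $B'$ be the ball concentric with $B$ of half the radius. For $i\ne j$ in $I$ define
\[
F_{ij}=\varphi_i-\varphi_j,\qquad \Sigma_{ij}(s,h)=\{x\in B':|F_{ij}(x)-s|<h\}.
\]
The following lemma is the main estimate. In it $\Delta\varphi_i$ denotes the distributional Laplacian, a non-negative measure.

\begin{lemma}\label{lem:slab}
There exists $C$ such that, for all distinct indices in $I$, all $s,t\in\RR$, all $h>0$ and all balls $B_r\subseteq B'$ of radius $r$,
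\begin{align}
|\Sigma_{ij}(s,h)\cap B_r|&\le Chr^{d-1},\label{eq:s1}\\
|\Sigma_{ij}(s,h)\cap\Sigma_{ik}(t,h)|&\le Ch^2,\label{eq:s2}\\
\Delta\varphi_i\big(\Sigma_{ij}(s,h)\big)&\le Ch.\label{eq:s3}
\end{align}
\end{lemma}

\begin{proof}
Step 1: We begin with a standard bound for Hessian measures (cf.\ \cite{TW}). Let $f_1,f_2$ be smooth, convex and $\ell$-Lipschitz on a ball $B''$ with $B'\Subset B''\Subset B$. Take $0\le\chi\in C_c^\infty(B'')$ with $\chi=1$ on $B'$. The matrix $\Delta f_1\,\mathrm{Id}-D^2f_1$ is divergence free and has norm at most $\Delta f_1$. Hence
\begin{equation}\label{eq:CLN}
\int_{B'}Q(D^2f_1,D^2f_2)\le-\int\nabla\chi\cdot(\Delta f_1\,\mathrm{Id}-D^2f_1)\nabla f_2\le C\ell\int_{B''}\Delta f_1\le C\ell^2 .
\end{equation}

Step 2: Let a superscript $\varepsilon$ denote convolution with a standard mollifier $\omega_\varepsilon$. The function $\theta(r)=\sqrt{r^2+h^2}$ is convex, $|\theta'|\le1$, and $\theta''\ge1/(3h)$ on $[-h,h]$. Define
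\[
U_{ij,s}=\varphi_i^\varepsilon+\varphi_j^\varepsilon+\theta(F_{ij}^\varepsilon-s).
\]
Its Lipschitz constant is bounded independently of $s$, $h$ and $\varepsilon$, and
\begin{equation}\label{eq:U}
D^2U_{ij,s}=(1+\theta')D^2\varphi_i^\varepsilon+(1-\theta')D^2\varphi_j^\varepsilon+\theta''\,\nabla F_{ij}^\varepsilon\otimes\nabla F_{ij}^\varepsilon\ \ge\ \theta''\,\nabla F_{ij}^\varepsilon\otimes\nabla F_{ij}^\varepsilon .
\end{equation}
The divergence theorem gives $\int_{B_r}\theta''|\nabla F_{ij}^\varepsilon|^2\le Cr^{d-1}$. Applying \eqref{eq:CLN} to $U_{ij,s}$ and $U_{ik,t}$ gives
\[
\int_{B'}\theta''(F^\varepsilon_{ij}-s)\,\theta''(F^\varepsilon_{ik}-t)\,|\nabla F_{ij}^\varepsilon\wedge\nabla F_{ik}^\varepsilon|^2\le C .
\]
As $\varepsilon\to0$, Fatou's lemma, \eqref{eq:t1} and \eqref{eq:t2} yield \eqref{eq:s1} and \eqref{eq:s2}.

Step 3: Abbreviate $F=F_{ij}$ and $\Sigma=\Sigma_{ij}(s,h)$. Write the measure $D^2\varphi_i$ as $A\,\Delta\varphi_i$, where $A(x)\ge0$ has trace $1$, and set
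\[
\beta(x)=\min\{Q(A(x),e\otimes e):e\in\partial\varphi_i(x)-\partial\varphi_j(x)\}.
\]
Apply \eqref{eq:CLN} to $\varphi_i^\varepsilon$ and $U_{ij,s}$. By \eqref{eq:U} and Fubini's theorem,
\[
\int_\Sigma\left[\int_{B'}\omega_\varepsilon(x'-x)\,\theta''(F^\varepsilon(x')-s)\,Q\big(A(x),\nabla F^\varepsilon(x')\otimes\nabla F^\varepsilon(x')\big)\,\dd x'\right]\dd\Delta\varphi_i(x)\le C .
\]
Subdifferentials are convex and upper semicontinuous. So, for fixed $x$, the distance from $\nabla F^\varepsilon(x')$ to $\partial\varphi_i(x)-\partial\varphi_j(x)$ tends to zero uniformly in $|x'-x|\le\varepsilon$. The lower limit of the bracket is therefore at least $\beta(x)/(3h)$ at every $x\in\Sigma$. By Fatou's lemma,
\begin{equation}\label{eq:beta}
\int_\Sigma\beta\,\dd\Delta\varphi_i\le Ch .
\end{equation}

Step 4: Off $\Cut(y_i)$ the function $\varphi_i$ is smooth and $\varphi_j$ is differentiable a.e. Thus \eqref{eq:t4}, \eqref{eq:s1} and \eqref{eq:beta} give
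\[
\kappa\,\Delta\varphi_i(\Sigma\setminus\Cut(y_i))\le|\Sigma|+\int_\Sigma\beta\,\dd\Delta\varphi_i\le Ch .
\]
By Theorem \ref{thm:known}, $\Delta\varphi_i$-almost every $x\in\Cut(y_i)\cap B$ is a jump point of $\nabla\varphi_i$ at which $\partial\varphi_i(x)+\partial\varphi_j(x)=\partial(\varphi_i+\varphi_j)(x)$ has dimension at most one. Since $D^2\varphi_i$ is symmetric, we may also assume that $p^+-p^-$ is parallel to $\nn$ and that $A(x)=\nn\otimes\nn$. Now $p^\pm\in\partial\varphi_i(x)$. Therefore $\partial\varphi_i(x)$ is a segment parallel to $\nn$ with distinct endpoints in $P_i(x)$, and $\partial\varphi_j(x)$ is a point or a segment parallel to $\nn$. It follows that $|\nn\wedge e|$ takes the same value for all $e\in\partial\varphi_i(x)-\partial\varphi_j(x)$, and this value is at least $\kappa$ by \eqref{eq:t3}. Hence $\beta(x)\ge\kappa^2$, and \eqref{eq:beta} gives $\Delta\varphi_i(\Sigma\cap\Cut(y_i))\le Ch$. This proves \eqref{eq:s3}.
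\end{proof}

For a bounded Borel function $\sigma$ with compact support in $B'$ define
\[
E_\sigma(w)=\int\sigma(x)\max_{i\in I}(\varphi_i(x)+w_i)\,\dd x,\qquad w\in\RR^I .
\]

\begin{lemma}\label{lem:third}
If $\sigma$ is continuous, then $E_\sigma\in C^2(\RR^I)$. If $\sigma\in C^{0,\alpha}$ with $0<\alpha\le1$, then $E_\sigma\in C^{2,\alpha}_{\mathrm{loc}}(\RR^I)$.
\end{lemma}

\begin{proof}
First let $\sigma$ be smooth. Let $S$ be the convolution of $t\mapsto\max_it_i$ with a standard mollifier on $\RR^I$ of radius $h/4$. The corresponding mollification of $E_\sigma$ is $\int\sigma\,S(\varphi+w)\,\dd x$, where $\varphi=(\varphi_i)_{i\in I}$. We denote derivatives of $S$ by subscripts and evaluate them at $\varphi(x)+w$. We have $|D^2S|\le C/h$ and $|D^3S|\le C/h^2$. Also $\sum_kS_k=1$, so
\begin{equation}\label{eq:sum}
\sum_kS_{ik}=0,\qquad\sum_kS_{ijk}=0 .
\end{equation}
Moreover, $S_i$ vanishes on the open set $\{t_i<\max_kt_k-h/2\}$. Hence, for distinct indices and $x\in B'$, $S_{ij}$ vanishes outside $\Sigma_{ij}:=\Sigma_{ij}(w_j-w_i,h)$ and $S_{ijk}$ vanishes outside $\Sigma_{ij}\cap\Sigma_{ik}$. By \eqref{eq:s1} and \eqref{eq:s2},
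\begin{equation}\label{eq:distinct}
\int_{B'}|S_{ij}|\le C,\qquad\int_{B'}|S_{ijk}|\le C\qquad(i,j,k\text{ distinct}).
\end{equation}

Next we treat $S_{iij}$ with $i\ne j$. The Chain Rule and \eqref{eq:sum} give
\[
\nabla_x[S_{ij}]=S_{iij}\nabla F_{ij}+\sum_{k\ne i,j}S_{ijk}\nabla F_{kj}\quad\text{a.e.}
\]
By \eqref{eq:t1}, the vector field $T=\nabla F_{ij}/|\nabla F_{ij}|^2$ is a Lipschitz function of $\nabla F_{ij}$. Thus $T$ is bounded and $BV$ on $B'$, with $|DT|\le C(\Delta\varphi_i+\Delta\varphi_j)$. Multiply the last identity by $\sigma T$ and integrate by parts:
\[
\int\sigma S_{iij}=-\int S_{ij}\,T\cdot\nabla\sigma-\int\sigma S_{ij}\,\dd(\operatorname{div}T)-\sum_{k\ne i,j}\int\sigma S_{ijk}\,T\cdot\nabla F_{kj}.
\]
The middle term is bounded by $Ch^{-1}\|\sigma\|_\infty(\Delta\varphi_i+\Delta\varphi_j)(\Sigma_{ij})\le C\|\sigma\|_\infty$, by \eqref{eq:s3}. The other terms are bounded by $C\|\sigma\|_{C^1}$, by \eqref{eq:distinct}. The remaining derivatives $S_{ii}$ and $S_{iii}$ are handled by \eqref{eq:sum}. All the bounds are independent of $h$ and $w$. Letting $h\to0$ shows that $E_\sigma\in C^2$ and
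\begin{equation}\label{eq:two}
\|D^2E_\sigma\|_\infty\le C\|\sigma\|_\infty,\qquad\mathrm{Lip}(D^2E_\sigma)\le C\|\sigma\|_{C^1}.
\end{equation}

Since $E_\sigma$ is linear in $\sigma$, the first bound and uniform approximation give $E_\sigma\in C^2$, with the same bound, for continuous $\sigma$. Finally let $\sigma\in C^{0,\alpha}$ and let $r=|w-w'|$ be small. Applying \eqref{eq:two} to $\sigma-\sigma^r$ and to the mollification $\sigma^r$ gives
\[
|D^2E_\sigma(w)-D^2E_\sigma(w')|\le C\|\sigma-\sigma^r\|_\infty+Cr\|\sigma^r\|_{C^1}\le C\|\sigma\|_{C^{0,\alpha}}\,r^\alpha. \qedhere
\]
\end{proof}

In the next lemma the cells are those generated in $B'$ by the seeds with indices in $I$.

\begin{lemma}\label{lem:formula}
Let $w\in\RR^I$ and $i\ne j$. The sets $P_i(x)$ and $P_j(x)$ are singletons for $\HH^{d-1}$-a.e.\ $x\in L_{ij}(w)$, and
\[
-\frac{\partial^2E_\sigma}{\partial w_i\partial w_j}(w)=\int_{L_{ij}(w)}\frac{\sigma}{|\nabla F_{ij}|}\,\dd\HH^{d-1}\qquad\forall\,\sigma\in C_c(B').
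\]
\end{lemma}

\begin{proof}
Put $F=F_{ij}+w_i-w_j$. Since $\partial E_\sigma/\partial w_i=\int_{L_i(w)}\sigma$, the left-hand side equals
\[
\lim_{h\downarrow0}\frac1h\int_{L_i(w)\cap\{0\le F<h\}}\sigma\,\dd x .
\]
The limit exists by Lemma \ref{lem:third}. It defines a Radon measure $\lambda$ on $B'$ supported on $L_{ij}(w)$. By \eqref{eq:s1}, $\lambda(B_r)\le Cr^{d-1}$ for open balls $B_r\subseteq B'$, so $\lambda$ vanishes on $\HH^{d-1}$-null sets.

Let $\Gamma$ be the set of points of $L_{ij}(w)$ that lie in no third cell and at which $P_i$ and $P_j$ are singletons. At any other point of $L_{ij}(w)$, the subdifferential of $\max_k(\varphi_k+w_k)$ contains three non-collinear points, by \eqref{eq:t2} or \eqref{eq:t3}. By Theorem \ref{thm:known}(b), $L_{ij}(w)\setminus\Gamma$ is null for $\HH^{d-1}$, and hence for $\lambda$.

Let $x\in\Gamma$ and $e=\nabla F(x)$, and let $\delta>0$ be small. In a small cylinder about $x$ with axis $e$ there is no third cell, and $\partial\varphi_i-\partial\varphi_j$ stays within distance $\delta|e|$ of $e$. In this cylinder $L_{ij}(w)=\{F=0\}$ is a graph over $e^\perp$ with Lipschitz constant $O(\delta)$. For small $h$, each line parallel to $e$ meets $\{0\le F<h\}$ in an interval that starts on the graph and has length $(1+O(\delta))h/|e|$. By Fubini's theorem, $\lambda$ has density $(1+O(\delta))/|\nabla F|$ there with respect to $\HH^{d-1}$ on $\Gamma$. Countably many such cylinders cover $\Gamma$, and $\delta$ is arbitrary.
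\end{proof}

We can now prove the main theorem. From here on, norms and Hausdorff measures on $M$ are Riemannian.

\begin{theorem}\label{thm:main}
Let $M$ be a complete connected Riemannian manifold of dimension $d\ge2$, let $y_1,\dots,y_n\in M$ be distinct, and let $\Reg$ be as in Definition \ref{def:deg}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The set $\Reg$ is open and $\RR^n\setminus\Reg$ has Lebesgue measure zero.
\item If $M$ satisfies \textup{(L)}, then $\Reg$ contains every $w$ for which all the cells that meet $X$ have positive volume. In particular, $\Wp\subseteq\Reg$.
\item If $\rho$ is continuous, then $\KK\in C^2(\Reg)$ and, for $i\ne j$,
\begin{equation}\label{eq:Hess}
\frac{\partial^2\KK}{\partial w_i\partial w_j}(w)=\int_{L_{ij}(w)\cap X}\frac{\rho(x)}{2|v_i(x)-v_j(x)|}\,\dd\HH^{d-1}(x),\qquad
\frac{\partial^2\KK}{\partial w_i^2}=-\sum_{j\ne i}\frac{\partial^2\KK}{\partial w_i\partial w_j}.
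\end{equation}
Here $V_i(x)=\{v_i(x)\}$ and $V_j(x)=\{v_j(x)\}$ for $\HH^{d-1}$-a.e.\ $x\in L_{ij}(w)\cap X$.
\item If $\rho\in C^{0,\alpha}(M)$ with $0<\alpha\le1$, then $\KK\in C^{2,\alpha}_{\mathrm{loc}}(\Reg)$.
\item Let $\rho$ be continuous outside a closed set $Z$. If $w\in\Reg$ and $\HH^{d-1}(Z\cap L_{ij}(w))=0$ for all $i\ne j$, then $\nabla\KK$ is differentiable at $w$, \eqref{eq:Hess} holds at $w$, and the integrals in \eqref{eq:Hess} are continuous at $w$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{lem:sard} shows that $\Reg$ has full measure, and Lemma \ref{lem:collapse} gives (ii).

Step 1: Fix $w^0\in\Reg$. For each $x_0\in X$ choose $B$ as in Lemma \ref{lem:trans}, so small that its closure meets no cell $L_k(w^0)$ with $k\notin I(x_0,w^0)$. Then $I(x,w)\subseteq I(x_0,w^0)$ for all $x\in B$ and all $w$ near $w^0$. Finitely many of the balls $B'$ cover $X$. The last statement of Lemma \ref{lem:trans} shows that $\Reg$ contains a neighbourhood of $w^0$. This completes (i).

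Step 2: Let $\{\chi_l\}$ be a smooth partition of unity on $X$ subordinate to these balls, and set $\sigma_l=\chi_l\,\rho\sqrt{\det g}$ in the $l$-th chart. For $w$ near $w^0$,
\[
\KK(w)=\text{const}+\sum_im_iw_i-\sum_lE_{\sigma_l}(w),
\]
where $E_{\sigma_l}$ depends only on the weights indexed by the $l$-th set $I$. Lemma \ref{lem:third} gives the regularity in (iii) and (iv). On a level set of $F_{ij}$, the Euclidean measure $\sqrt{\det g}\,|\nabla F_{ij}|^{-1}\HH^{d-1}$ equals the Riemannian measure $|\dd F_{ij}|_g^{-1}\HH^{d-1}$. Since $|\dd F_{ij}|_g=2|v_i-v_j|$, Lemma \ref{lem:formula} gives the off-diagonal entries in \eqref{eq:Hess}. The diagonal entries follow because the right-hand sides of \eqref{eq:grad} sum to zero.

Step 3: To prove (v), work in one ball $B'$ and let $\lambda_{ij}^w$ be the measure from Lemma \ref{lem:formula}. For $\sigma\in C_c(B')$ and $\psi\in\RR^I$,
\[
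\int_{L_i(w+\psi)}\sigma-\int_{L_i(w)}\sigma=\sum_{j\ne i}(\psi_i-\psi_j)\int_0^1\!\!\int\sigma\,\dd\lambda_{ij}^{w+t\psi}\,\dd t .
\]
This is an identity between Radon measures, so it also holds for $\sigma=\sigma_l$. The map $w'\mapsto\lambda_{ij}^{w'}$ is weakly-$*$ continuous by Lemma \ref{lem:third}, and the discontinuity set of $\sigma_l$ is $\lambda^w_{ij}$-null. Therefore $w'\mapsto\int\sigma_l\,\dd\lambda_{ij}^{w'}$ is continuous at $w$. Summing over $l$ proves (v).
\end{proof}

\begin{remark}\label{rem:BPR}
Theorem \ref{thm:main} contains \cite[Theorem 2.5]{BPR}. There $M=\RR^d/\Lambda$, which satisfies (L). The density is continuous on a compact convex subset $X'$ of the fundamental domain and zero elsewhere, so we take $Z$ to be the image of $\partial X'$. If every non-empty piece of a cell in the fundamental domain has positive mass, then $w\in\Reg$ by (ii). The hyperplane separating two such pieces passes through the interior of $X'$, so it meets $\partial X'$ in an $\HH^{d-1}$-null set. The pieces that meet $X'$ still have positive mass for nearby weights. Hence (v) applies in a neighbourhood of $w$ and gives $C^2$ regularity. In \eqref{eq:Hess}, $v_i-v_j$ is the difference of the periodic copies of $y_i$ and $y_j$ that generate the face.
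\end{remark}

\section{The damped Newton method}
\label{sec:newton}
We consider the algorithm of \cite{KMT} in the form used in \cite{BPR}. Write $H=D^2\KK$ and $\err(w)=\|\nabla\KK(w)\|_\infty$.

\paragraph{Initialisation}
Take $w^0\in\Wp$ with $w^0_n=0$, and let $2\varepsilon$ be the smallest of the numbers $m_i$ and $\mu(L_i(w^0))$.

\paragraph{Iteration step}
Solve $H(w^k)\psi=-\nabla\KK(w^k)$ with $\psi_n=0$. Set $w^{k+1}=w^k+\tau\psi$, where $\tau$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ for which
\begin{equation}\label{eq:accept}
\min_i\mu(L_i(w^{k+1}))\ge\varepsilon,\qquad\err(w^{k+1})\le(1-\tau/2)\err(w^k).
\end{equation}

\begin{theorem}\label{thm:newton}
Let $M$ satisfy \textup{(L)}, let $\rho\in C^{0,\alpha}(M)$ with $0<\alpha\le1$, and let $\{\rho>0\}$ be connected. Then the iterates are well defined and converge to a maximiser of $\KK$. There exists $\gamma<1$ such that $\err(w^{k+1})\le\gamma\err(w^k)$ for all $k$. For all large $k$ there is no backtracking and $\err(w^{k+1})\le C\err(w^k)^{1+\alpha}$.
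\end{theorem}

\begin{proof}
Given Theorem \ref{thm:main}, the argument follows \cite[Proposition 6.1]{KMT}. Let $w\in\Wp$ and $\Omega=\{\rho>0\}$. By \eqref{eq:Hess}, $-H(w)$ is the Laplacian of a weighted graph. Suppose that no edge joins a non-empty proper subset $J$ of the indices to its complement. The closed sets $\bigcup_{i\in J}L_i(w)$ and $\bigcup_{i\notin J}L_i(w)$ cover $\Omega$ and have positive mass, and they meet in $\Omega$ in an $\HH^{d-1}$-null set. This is impossible, since a closed $\HH^{d-1}$-null set cannot disconnect a connected manifold. Hence $\ker H(w)$ consists of the constant vectors, and $\psi$ is well defined.

The set $W=\{w:w_n=0,\ \min_i\mu(L_i(w))\ge\varepsilon\}$ is compact, because $|w_i-w_j|\le\max_X|c_i-c_j|$ on it. Therefore $|\psi|\le C\err(w)$ on $W$, and $H$ is $\alpha$-H\"older on a neighbourhood of $W$. It follows that there exists $r_0>0$ such that, if $w\in W$, $\tau\in(0,1]$ and $\tau\err(w)\le r_0$, then
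\[
\nabla\KK(w+\tau\psi)=(1-\tau)\nabla\KK(w)+R,\qquad\|R\|_\infty\le C(\tau\err(w))^{1+\alpha}.
\]
By \eqref{eq:grad}, the new masses are at least $(1+\tau)\varepsilon-\|R\|_\infty$. Thus \eqref{eq:accept} holds if, in addition,
\[
C\tau^\alpha\err(w)^{1+\alpha}\le\min\{\varepsilon,\err(w)/2\}.
\]
Since $\err\le\mu(M)$, the accepted values of $\tau$ are bounded below, which gives the linear rate. Once $\err(w)$ is small, $\tau=1$ is accepted, which gives order $1+\alpha$. The steps are summable, so $w^k$ converges to a critical point of $\KK$.
\end{proof}

\section{Sharpness of the regularity theorem}
\label{sec:sharp}
In the three examples $M=\RR^d/\ZZ^d$, $d\ge2$, and $\ee_1,\dots,\ee_d$ is the standard basis. In the first two the metric is flat, $n=2$ and $t=w_1-w_2$.

\begin{example}\label{ex:slab}
Let $y_1=-\ee_1/4$, $y_2=\ee_1/4$ and $\rho(x)=r(x_1+\frac14)$, where $r$ is positive, continuous, even and $1$-periodic. For $|t|<\frac14$ the first cell is the slab $|x_1+\frac14|\le\frac14+t$, so
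\[
\frac{\partial^2\KK}{\partial w_1\partial w_2}=2r(\tfrac14+t).
\]
Thus the exponent in Theorem \ref{thm:main}(iv) cannot be raised. This derivative jumps to $0$ at $|t|=\frac14$, where a cell collapses, so the assumption on the cells in (ii) cannot be dropped. The hypothesis of \cite[Theorem 2.5]{BPR} fails here for every $w$: if $L_i(w)\neq\emptyset$, then the Euclidean cell of the copy $y_i+\ee_2$ meets the cube $[-\frac12,\frac12]^d$ in a non-empty subset of one face.
\end{example}

\begin{example}
Let $\rho=1$, $y_1=0$ and $y_2=(\ee_1+\ee_2)/2$. The first cell is $\{x\in[-\frac12,\frac12]^d:|x_1|+|x_2|\le\frac12+t\}$. Its volume is $2(\frac12+t)^2$ for $-\frac12\le t\le0$ and $1-2(\frac12-t)^2$ for $0\le t\le\frac12$. Hence
\[
\frac{\partial^2\KK}{\partial w_1\partial w_2}=2-4|t|\qquad\text{for }|t|<\tfrac12 .
\]
So $\KK$ is not three times differentiable at the tessellation with equal volumes, although $\rho$ is constant.
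\end{example}

It remains to examine the role of (L). Let $n=3$ and put $f_k=(c_3-w_3)-(c_k-w_k)$ for $k=1,2$. Then $L_3(w+(s_1,s_2,0))=\{f_1\le-s_1,\ f_2\le-s_2\}$. Therefore
\[
N(h):=\mu\{|f_1|\le h,\ |f_2|\le h\}
\]
is the alternating sum of the masses of the four cells $L_3(w+(\pm h,\pm h,0))$. By \eqref{eq:grad}, $N(h)=o(h)$ if $\nabla\KK$ is differentiable at $w$, and $N(h)=O(h^{1+\alpha})$ if $\KK$ is $C^{2,\alpha}$ near $w$.

\begin{example}
Let $\rho=1$, $y_1=\ee_1/10$, $y_2=-\ee_1/10$, $y_3=0$ and $w=(0,0,-1/100)$. For the flat metric, $f_1=f_2=0$ at $x'=\ee_2/3$. Multiply the metric by $1-\delta\chi$, where $\chi\ge0$ is smooth, positive at $\ee_2/6$, and supported within distance $1/100$ of that point. For small $\delta>0$ this decreases $\dist(x',y_3)$. It does not change the distances from $x'$ to $y_1$ and $y_2$, nor those from points near $0$ to the three seeds, since passing through the support of $\chi$ requires a detour of definite length. Hence $x'$ is an interior point of $L_3(w)$, while $f_1=-f_2=x_1/5$ near $0$. It follows that $w\in\Wp$ and that $N(h)/h$ is bounded away from zero. So positive masses do not imply twice differentiability, even for metrics arbitrarily $C^\infty$-close to the flat one.
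\end{example}

\begin{theorem}\label{thm:surface}
Let $M$ be a closed connected surface and let $\rho=1$. If the weak MTW condition fails, then there are three seeds and a weight vector $w\in\Wp$ near which $\KK$ is not $C^{2,\alpha}$ for any $\alpha>\frac12$. Consequently, by \cite{FRV,OpenAI}, $M$ satisfies the weak MTW condition if and only if $\KK\in C^{2,1}_{\mathrm{loc}}(\Wp)$ for every finite set of seeds.
\end{theorem}

\begin{proof}
We use the configuration from Loeper's counterexample to continuity \cite{Loeper}. Suppose that \eqref{eq:MTW} fails at $(x,v,\xi,\zeta)$. For a small $t>0$ set
\[
v_1=v+t\xi,\quad v_2=v-t\xi,\quad v_3=v,\qquad y_k=\exp_xv_k,\qquad w_k=|v_k|^2 .
\]
The functions $u_k:=u_{v_k}=w_k-c_k$ are smooth near $x$, with $u_k(x)=0$ and $\nabla u_k(x)=2v_k$. Moving from $x$ in the directions $\pm\xi$, we enter the interiors of $L_1(w)$ and $L_2(w)$. The function $u_3-\frac12(u_1+u_2)$ vanishes at $x$ together with its gradient, and its Hessian is positive in the direction $\zeta$. The curve $\{u_1=u_2\}$ is tangent to $\zeta$ at $x$, so it enters the interior of $L_3(w)$. Hence $w\in\Wp$.

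The functions $f_k=u_k-u_3$, $k=1,2$, vanish at $x$ and have parallel gradients there. In normal coordinates the set $\{|f_1|\le h,\ |f_2|\le h\}$ therefore contains a rectangle with sides proportional to $h$ and $\sqrt h$. Thus $N(h)/h^{3/2}$ is bounded away from zero, which excludes $\alpha>\frac12$.

Conversely, the weak MTW condition implies (L) by \cite{OpenAI} and \cite[Lemma 3.1]{FRV}, and then Theorem \ref{thm:main}(ii) and (iv) apply.
\end{proof}

\end{document}
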